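\documentclass{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Constrained Convection-Diffusion Control with Non-Trapping Winds in
Almost Linear Time, Uniformly in the P\'eclet Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convection-diffusion control problems with bounds on the control, on the
state, or on a linear combination of the two, discretized by upwinding on a uniform
grid with $n$ points in a fixed dimension $d\ge2$. For a divergence-free Lipschitz
wind that is non-trapping, and in particular for every constant wind, a randomized
algorithm solves the whole quadratic program to relative accuracy $\delta$ in
$n^{1+o(1)}\log^{O(1)}(1/\delta)$ real arithmetic operations. The estimate is uniform
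in the strength of the wind, in both regularization parameters and in the bounds.
It includes the computation of an active-set Newton step for an arbitrary active set.
For $d\ge3$ it also holds for recirculating winds, if the mesh P\'eclet number is
bounded and the reciprocal of the speed is integrable. The main tool is a new
accelerated gradient method for convex functions of few variables coupled by a
quadratic form. On average it evaluates each of these functions a number of times
that is only polylogarithmic in the condition number.
\end{abstract}

\section{The problem}
Let $\Omega\subset(0,1)^d$ be open. We are interested in the cost of solving
\begin{equation}\label{pb}
\begin{array}{l}
\displaystyle\min_{\rm y,u}\ \frac12\|{\rm y-y_d}\|^2_{L^2(\Omega)}
+\frac\nu2\|{\rm u}\|^2_{L^2(\Omega)}\\[3mm]
\mbox{s.t. }\left\{\begin{array}{ll}
-\Delta{\rm y}-\beta\cdot\nabla{\rm y}={\rm u}&\mbox{in }\Omega,\qquad
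{\rm y}=0\ \mbox{ on }\partial\Omega,\\
{\rm a}\le\alpha_u{\rm u}+\alpha_y{\rm y}\le{\rm b}&\mbox{in }\Omega,
\end{array}\right.
\end{array}
\end{equation}
where $\nu>0$ and $\alpha_u,\alpha_y\ge0$ are not both zero. The choices
$(\alpha_u,\alpha_y)=(1,0)$, $(\epsilon,1)$ and $(0,1)$ give control constraints (CC),
mixed constraints (MC) and state constraints (SC). After discretization with mesh size
$h$ there are four parameters, namely $h$, $\nu$, $\epsilon$ and $\beta$. One would like
a solver whose cost per unknown is insensitive to all of them.

Porcelli, Simoncini and Tani \cite{PST} pursued this goal for three-dimensional upwind
discretizations. They combined the active-set Newton method \cite{HIK} with a
factorized approximation of the Schur complement. The eigenvalues of their
preconditioned Schur complement are never smaller than $\frac12$. A uniform upper bound
is proved when the active set is empty or full, and when $\nu=\epsilon^2$. In their
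experiments the inner iteration counts depend mildly on the parameters. The outer
iteration, however, stagnates for small $\nu$, and in some runs it does not
converge within 200 steps. Two questions therefore remain. Can a Newton step be
computed at essentially linear cost for all parameters and all active sets? Can the
same be done for the constrained problem itself?

Theorem~\ref{th:main} answers both questions positively for constant winds, which is
the setting of the problem formulated in \cite{PST}. More generally, it does so for
divergence-free Lipschitz winds that are non-trapping, with no restriction on the mesh
P\'eclet number. For $d\ge3$ and bounded mesh P\'eclet number it also covers
recirculating winds whose reciprocal speed is integrable. The algorithm is randomized,
and it replaces the Newton iteration by a multilevel descent method. This is a
complexity result: the logarithmic factors are large, and we make no claim on
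practical performance.

The mechanism is simplest when convection dominates. Let $N=1/h$. A particle then
crosses the domain in about $N$ grid steps. Over $\sqrt N$ steps a Lipschitz wind is
essentially constant, and we cover the grid by straight cells of this length, aligned
with the wind. The cells may be as thin as a grid line, so there may be $n/\sqrt N$ of
them. Each cell contributes a convex function of a few variables to a coarse problem
with condition number about $N$. An accelerated gradient method solves this problem in
about $\sqrt N$ steps, for a total of about $n$ operations, {\em provided that the cell
functions can be evaluated for free}. In fact each evaluation is a constrained problem
on a cell, and only a few evaluations per cell are affordable. Theorem~\ref{th:lazy}
removes this obstacle. It shows that an accelerated method which is damped on all
time scales at once needs only polylogarithmically many evaluations per cell.
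This result does not refer to differential equations and may be useful elsewhere.

Section~\ref{sec:desc} states the main theorem and reduces the three types of
constraints to one model problem. Section~\ref{sec:over} discusses earlier work.
The accelerated method is analyzed in Section~\ref{sec:lazy} and the multilevel solver
in Section~\ref{sec:ml}. Section~\ref{sec:concl} contains our conclusions, and two
technical proofs are given in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The letters
$c,C$ denote positive constants that depend only on $d$ and on the constants in the
hypotheses on the wind. Arithmetic operations, comparisons, elementary functions and
uniform or Gaussian random numbers have unit cost and are exact.

\section{Description of the discrete problem}\label{sec:desc}

\subsection{The quadratic program and the main result}
Let $d\ge2$, $h=1/N$, $n=N^d$ and $\Omega_h=\{x\in\ZZ^d: hx\in\Omega\}$. No regularity of
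$\Omega$ is needed. Vectors in $\RR^{\Omega_h}$ are extended by zero. We write
$\beta=\lambda\hat\beta$, where $\lambda\ge0$ and $\hat\beta:\RR^d\to\RR^d$ satisfies
\begin{equation}\label{wind}
\|\hat\beta(x)\|\le1,\qquad \hat\beta\mbox{ is $\Lambda$-Lipschitz},\qquad
{\rm div}\,\hat\beta=0\ \mbox{ in }(0,1)^d .
\end{equation}
Thus $\lambda h$ is the mesh P\'eclet number. For $e\in\{\pm e_1,\dots,\pm e_d\}$, let
$\hat\beta(x,e)$ be the mean of $\hat\beta\cdot e$ over the common face of the cubes of side
$h$ centered at $hx$ and $h(x+e)$. The upwind matrix is defined by
$$
(Lv)(x)=\sum_e\Big(h^{-2}+\lambda h^{-1}\max\{\hat\beta(x,e),0\}\Big)
\big(v(x)-v(x+e)\big),\qquad x\in\Omega_h .
$$
For a constant wind this is the usual upwind finite difference matrix. By the
divergence theorem, $L^T$ is the upwind matrix of $-\beta$. The lumped mass matrix
$h^dI$ can be scaled out, and (\ref{pb}) becomes
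\begin{equation}\label{qp}
\min_{y,u}\ \frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\quad\mbox{s.t.}\quad
Ly=u,\quad a\le\alpha_uu+\alpha_yy\le b .
\end{equation}
Each $[a_i,b_i]$ may be any nonempty closed interval, possibly unbounded or reduced to
a point. We assume one of the following hypotheses.

\begin{itemize}
\item[(W1)] {\em Non-trapping wind.} There is $\phi\in C^2([0,1]^d)$ such that
$\hat\beta\cdot\nabla\phi\ge1$ on $\overline\Omega$. The value of $\lambda$ is arbitrary.
\item[(W2)] {\em Bounded mesh P\'eclet number.} We have $d\ge3$ and $\lambda h\le C$, and
$1/\|\hat\beta\|$ is integrable on a neighborhood of $\overline\Omega$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume (\ref{wind}) and either {\rm(W1)} or {\rm(W2)}. Let $(y^*,u^*)$ solve (\ref{qp}) and let
$0<\delta<\frac14$. A randomized algorithm computes $y$ and $u=Ly$ such that, with
probability at least $1-\delta$,
$$
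\|y-y^*\|^2+\nu\|u-u^*\|^2\le\delta^2\big(\|y^*\|^2+\nu\|u^*\|^2+\|y_d\|^2\big),
$$
using at most
\begin{equation}\label{cost}
C\,n\,(\log n)^{C\log\log n}\,\log^C(1/\delta)
\end{equation}
operations. The constant $C$ does not depend on $h,\lambda,\nu,\alpha_u,\alpha_y,a,b,y_d$.
\end{theorem}

\begin{remark}
{\rm The state and the control of an active-set Newton step solve (\ref{qp}) with
$a_i=b_i$ on the active set and with no bounds elsewhere. Hence the theorem applies to
these steps, whatever the active set. Constant winds satisfy (W1), uniformly in their
direction, with $\|\hat\beta\|=1$ and $\phi(x)=\hat\beta\cdot x$. The recirculating
polynomial wind tested in \cite{PST} is divergence free, and the product of its first two
components consists of distinct linear factors in one variable each. Since
$\|\beta\|^2\ge|\beta_1\beta_2|$, it meets the integrability condition in (W2).}
\end{remark}

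From now on $n$ is large, since for bounded $n$ all active sets can be tried.
We divide $L$ by $h^{-2}+\lambda h^{-1}$, which only rescales $u$, $\nu$ and $\alpha_u$. Set
$\kappa=1/(1+\lambda h)$ and $\gamma=1-\kappa$. Then $L$ is the restriction to $\Omega_h$ of
$$
{\cal L}v(x)=\sum_eq(x,e)\big(v(x)-v(x+e)\big),\qquad
q(x,e)=\kappa+\gamma\max\{\hat\beta(x,e),0\},
$$
and
\begin{equation}\label{lip}
\kappa\le q\le1,\qquad |q(x,e)-q(x',e)|\le\Lambda\gamma\|x-x'\|/N .
\end{equation}
We put $\sa_i(x)=q(x,e_i)+q(x,-e_i)$ and $\sbb_i(x)=q(x,e_i)-q(x,-e_i)$, so that
$\sbb(x)=\gamma\hat\beta(hx)+O(\gamma/N)$. We also put
$\Gamma v(x)=\sum_eq(x,e)(v(x)-v(x+e))^2$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:L}
For $v\in\RR^{\Omega_h}$ it holds that
\begin{equation}\label{energy}
\sum_{x\in\Omega_h}\Gamma v(x)\le2\,v^TLv .
\end{equation}
Moreover $\|L\|\le C$ and $\|L^{-1}\|\le T_0$, where $T_0=C\min\{N/\gamma,N^2\}$ under {\rm(W1)}
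and $T_0=CN^2$ under {\rm(W2)}.
\end{lemma}

\subsection{Reduction to a model problem}
We call $\psi(v)=\sum_x\psi_x(v(x))$ {\em simple} if every $\psi_x$ is convex, equals $+\infty$
outside a nonempty closed interval, and is continuous and piecewise quadratic on this
interval, with a bounded number of pieces. The conjugate $\psi^*$ is then simple too.
We call a symmetric positive definite matrix $H$ {\em tractable} if
\begin{itemize}
\item[(a)] lower and upper bounds for its eigenvalues, with ratio at most $n^C$, are known;
\item[(b)] products with $H$, and the minimizer of $\frac12v^THv+\psi(v)$ for any simple
$\psi$, can be computed with relative error $\delta$ and failure probability $\delta$ at
the cost (\ref{cost}).
\end{itemize}

\begin{lemma}\label{lem:closure}
Let $H$ be tractable. Then $H^{-1}$ is tractable, and so is $\alpha H+\alpha'I$ for $\alpha>0$,
$\alpha'\ge0$. If $cH\preceq H'\preceq CH$ and products with $H'$ can be computed as in
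{\rm(b)}, then $H'$ is tractable.
\end{lemma}
\begin{proof}
Linear functions $\psi$ give products with $H^{-1}$. The minimizer of
$\frac12v^TH^{-1}v+\psi(v)$ is $Hz$, where $z$ minimizes $\frac12z^THz+\psi^*(-z)$.
A multiple of the identity can be absorbed in $\psi$. For the last claim, scale so that
$cH\preceq H'\preceq H$. The map
$$
v\mapsto{\rm argmin}_z\,\big\{\tfrac12z^THz-z^T(H-H')v+\psi(z)\big\}
$$
is $I-H^{-1}H'$ followed by a proximal map for the $H$-norm. It is therefore a
contraction with factor $1-c$ in this norm, and its fixed point is the desired
minimizer. Starting from zero, $O(\log(n/\delta))$ steps with relative errors
$\delta n^{-C}$ suffice.
\end{proof}

The following proposition is proved in Section~\ref{sec:ml}.

\begin{proposition}\label{prop:model}
Under the hypotheses of Theorem~\ref{th:main}, the matrix $(L+\sigma I)^T(L+\sigma I)$ is
tractable, uniformly in $\sigma\ge0$.
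\end{proposition}

{\em Proof of Theorem~\ref{th:main}.}
The hypotheses are invariant under $\beta\to-\beta$, so Proposition~\ref{prop:model} also
applies to $L^T$. Let $L_\alpha=\alpha_uL+\alpha_yI$ and $A=I+\nu L^TL$. In the variable
$v=L_\alpha y$, problem (\ref{qp}) consists in minimizing $\frac12v^TQv-v^TL_\alpha^{-T}y_d$ over
a box, where $Q=L_\alpha^{-T}AL_\alpha^{-1}$. Systems with $L_\alpha$ and $L_\alpha^T$ can be solved
through the normal equations, and $L_\alpha$, $A$, $Q$ have condition numbers at most $n^C$.
A perturbation of $y_d$ changes $y^*$, in the $A$-norm, by at most its own norm.
It is thus enough to show that $Q$ is spectrally equivalent to a tractable matrix.

If $\nu\alpha_y^2\le\alpha_u^2$, normalize $(\alpha_u,\alpha_y)=(1,\sigma)$. Since $\nu\sigma^2\le1$, the
form $v^TQv=\|y\|^2+\nu\|v-\sigma y\|^2$ is within a factor 3 of $\|y\|^2+\nu\|v\|^2$. The matrix
of the latter is $(L_\alpha L_\alpha^T)^{-1}+\nu I$, which is tractable by Lemma~\ref{lem:closure}.

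Otherwise normalize $(\alpha_u,\alpha_y)=(\epsilon,1)$, so that $\epsilon^2<\nu$. For $\epsilon=0$ we have
$Q=A$. For $\epsilon>0$ the matrix $\widetilde Q=(A^{-1}+\epsilon^2\nu^{-1}I)^{-1}$ is tractable, and
$$
v^T\widetilde Qv=\min_z\big\{z^TAz+\nu\epsilon^{-2}\|v-z\|^2\big\}.
$$
The choice $z=y$ gives $\widetilde Q\preceq2Q$. By (\ref{energy}),
$\|v\|^2\ge\|y\|^2+\epsilon^2\|Ly\|^2$. This implies $Q\preceq\nu\epsilon^{-2}I$ and
$\|L_\alpha^{-1}\|\le1$. As $L_\alpha$ commutes with $L$, it also implies $Q\preceq A$. Writing
$v=z+(v-z)$ we obtain $Q\preceq2\widetilde Q$.
\endproof

\section{Overview of earlier approaches}\label{sec:over}
Without inequality constraints, Pearson and Wathen \cite{PW} obtained a Schur
complement approximation that is robust in $h$, $\nu$ and $\beta$. The construction of
\cite{PST} extends it to active sets. The estimates of \cite{HS,SU} for constrained
problems are independent of $h$, but depend on the regularization parameters. The
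multigrid preconditioner of \cite{DS} requires a sufficiently fine coarsest grid. A BDDC
preconditioner was recently proposed in \cite{AKR}, where a convergence theory for the
active-set dependent systems is left open. As for the outer iteration, its growth
under mesh refinement for state constraints is documented in \cite{PH}.

Other methods treat the inequalities directly. Subspace corrections based on convex
combinations of local updates were analyzed by Tai \cite{Tai} for second-order obstacle
problems, and two-level methods for fourth-order problems by Park \cite{Park}.
Chen, Peng and Wang \cite{CPW} minimize a graph Laplacian form plus separable convex terms
in nearly linear time. We borrow their scheme of repeatedly solving a residual problem
up to a multiplicative factor. Their theorem, like the almost linear solvers for
directed Laplacians \cite{CKP}, relies on the sign pattern of the matrix, which $L^TL$
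does not have. For $d=3$, a plain accelerated gradient method applied to our model
problem costs about $nT_0$ operations, that is, between $n^{4/3}$ and $n^{5/3}$. We are not
aware of a published almost linear bound for (\ref{qp}), or for its Newton systems, that is
uniform in the parameters.

The closest result to Theorem~\ref{th:lazy} is due to Dong, Jiang, Lee, Padmanabhan and
Ye \cite{DJLPY}. They minimize a sum of convex functions of few variables with a nearly
linear total number of oracle calls, by combining cutting planes with an interior
point method. The remaining work is polynomial in the number of functions, which is too
much for our purpose. Gradient sliding \cite{Lan} has cheap steps, but its number of
oracle calls is a power of the condition number. Theorem~\ref{th:lazy} achieves both few
calls and the arithmetic cost of an accelerated method.

Several ingredients of its proof are known. The smoothing is the log-Laplace transform
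that underlies the entropic barrier \cite{BE}. Lazy updates in local norms are
common in interior point methods; see, e.g., \cite{CLS}. The inequalities between pairs of
iterates are those of \cite{THG}, and the way we sum them is related to Zames--Falb
multipliers \cite{LRP}. What we believe to be new is the use of damping on all dyadic time
scales to bound the number of updates.

\section{A new accelerated method with few evaluations}\label{sec:lazy}
This section is independent of the control problem, and its constants are absolute.
Consider
\begin{equation}\label{F}
F(s)=\frac12s^TBs+\sum_{j=1}^mG_j(s_j),\qquad s=(s_1,\dots,s_m),\quad
s_j\in\RR^{r_j},\quad r_j\le r .
\end{equation}
The weight $V_j$ below stands for the cost of one evaluation of $G_j$.

\begin{theorem}\label{th:lazy}
Let $0\preceq B\preceq I$, and let each $G_j$ be $\mu$-strongly convex with 1-Lipschitz gradient.
Let $V_j\ge1$, $\Delta_0\ge F(0)-\min F$ and $0<\delta<1$ be given, and set $V=\sum_jV_j$ and
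$\ell=\log(8V/(\mu\delta))$. A randomized algorithm finds, with probability at least
$1-\delta$, a point $s$ with $F(s)-\min F\le\delta\Delta_0$. It uses $O(\mu^{-1/2}\ell)$ products
with $B$, at most $(V+m\mu^{-1/2})(r\ell)^C$ further operations, and $n_j$ evaluations of
$G_j$, where
$$
\sum_jV_jn_j\le V(r\ell)^C .
$$
The values are needed with absolute accuracy $\Delta_0\exp(-(r\ell)^C)$, at points with
$\|s_j\|^2\le\Delta_0\exp((r\ell)^C)$.
\end{theorem}

The algorithm runs in $\lceil\log_2(1/\delta)\rceil$ phases. A phase receives $s^0$ and
$\Delta\ge F(s^0)-\min F$, and it returns a point with gap at most $\Delta/2$. We describe one phase.

\subsection{Smoothing and local models}
Put $\tau=\Delta/(4r\ell)$ and $\tau_j=\tau V_j/V$, and define
$$
\Phi_j(x)=\log\int_{\RR^{r_j}}\exp\Big(\frac{\xi^Tx-G_j^*(\xi)}{\tau_j}\Big)d\xi,\qquad
f(s)=\frac12s^TBs+\sum_j\tau_j\Phi_j(s_j)+{\rm const}.
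$$
With $\xi_0=\nabla G_j(x)$, the numerator in the exponent lies between
$G_j(x)-\|\xi-\xi_0\|^2/(2\mu)$ and $G_j(x)-\|\xi-\xi_0\|^2/2$. Hence the oscillation of $f-F$ is at
most $\frac12r\tau\log(1/\mu)\le\Delta/8$. Let $s^*$ minimize $f$, and choose the constant so
that $f(s^*)=0$. By the strong convexity of $F$,
\begin{equation}\label{start}
f(s^0)\le\tfrac98\Delta,\qquad\|s^0-s^*\|^2\le C\Delta/\mu .
\end{equation}
It suffices to find a point at which $f\le\frac38\Delta$.

We drop the index $j$ for a moment. The derivatives of $\Phi$ are the cumulants of
$\xi/\tau_j$ for the probability density proportional to the integrand. The
Brascamp--Lieb inequality \cite{BrL} gives $\tau_j\nabla^2\Phi\preceq I$. The third central moment
of a log-concave random variable is at most twice the cube of its standard
deviation \cite{BE}, so $\Phi$ is self-concordant. Let $\|\cdot\|_x$ be the norm defined by
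$\nabla^2\Phi(x)$, let $\|\cdot\|_x^*$ be its dual, and put
$D(x,x')=\Phi(x')-\Phi(x)-\nabla\Phi(x)^T(x'-x)$. With $\varrho=\|x'-x\|_x$, self-concordance
gives \cite[Section 4.1]{Nes}
\begin{equation}\label{sc}
\begin{array}{l}
D(x,x')\ge\varrho-\log(1+\varrho)\ge\frac14\min\{\varrho,\varrho^2\},\\[1mm]
(1-\varrho)\|\cdot\|_x\le\|\cdot\|_{x'}\le(1-\varrho)^{-1}\|\cdot\|_x\qquad\mbox{if }\varrho<1 .
\end{array}
\end{equation}

Let $\rho>0$ be small. A {\em model} of $\Phi$ anchored at $\bar x$ is a quadratic function
$\widetilde\Phi(x)=\Phi(\bar x)+g^T(x-\bar x)+\frac12\|x-\bar x\|_H^2$ such that
\begin{equation}\label{model}
\|g-\nabla\Phi(\bar x)\|^*_{\bar x}\le\rho^2,\qquad
(1-\rho)\nabla^2\Phi(\bar x)\preceq H\preceq(1+\rho)\nabla^2\Phi(\bar x).
\end{equation}
The value $\Phi(\bar x)$ is used only in the analysis. By (\ref{sc}) and Taylor's formula,
\begin{equation}\label{err}
|\widetilde\Phi(x)-\Phi(x)|\le C\rho^3,\qquad\|\nabla\widetilde\Phi(x)-\nabla\Phi(x)\|_x^*\le C\rho^2
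\qquad\mbox{if }\|x-\bar x\|_H\le\rho .
\end{equation}
Every block stores one model. A {\em query} at a point $s$ is answered as follows. Each
block with $\|s_j-\bar x\|_H>\rho$ builds a new model anchored at $s_j$; at the first
query all blocks do so. We then return the gradient at $s$ of the function obtained from
$f$ by replacing each $\Phi_j$ by its model. The functions $G_j$ are accessed only when a
model is built.

\subsection{The iteration}
Let $\theta=\frac1{16}$ and $\zeta=\frac12\sqrt\mu$. Let $K=2^P$ be the least power of two above
$C\mu^{-1/2}$, and let $\rho=cP^{-3}$, with $C$ large and $c$ small. Put
${\cal W}=\{1,2,4,\dots,K/2\}$. We denote by $g_k$ the answer to the query at $x_k$, and
set $z_k=x_k-\theta g_k$. Starting from $x_0=s^0$ and $v_0=0$, for $k=1,\dots,K$ we compute
\begin{equation}\label{iter}
\begin{array}{l}
\displaystyle\bar g_k=\frac1P\sum_{W\in{\cal W}}\frac1W\sum_{l=\max\{1,k-W\}}^{k-1}g_l,\\[5mm]
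\displaystyle x_k=z_{k-1}+(1-\zeta)v_{k-1}+\frac\theta2\bar g_k,\qquad v_k=z_k-z_{k-1}.
\end{array}
\end{equation}
The output is the mean of $x_1,\dots,x_K$. Note that
\begin{equation}\label{dyn}
v_k-(1-\zeta)v_{k-1}+\frac\theta2(2g_k-\bar g_k)=0 .
\end{equation}
This is a momentum method with the additional force $g_k-\bar g_k$. That force
dissipates energy whenever the gradient changes, on any time scale.

Let $f_k$ be the value at $x_k$ of the model function whose gradient is $g_k$, and put
$\hat f_k=f_k-\frac\theta2\|g_k\|^2$. We add an index $*$, with $x_*=z_*=s^*$, $g_*=0$ and
$f_*=\hat f_*=0$. For any two indices define
\begin{equation}\label{X}
X_{kl}=f_l-f_k-g_k^T(x_l-x_k)-\tfrac\theta2\|g_l-g_k\|^2=\hat f_l-\hat f_k-g_k^T(z_l-z_k).
\end{equation}
Let $D^j_{kl}$ be the divergence $D$ of $\Phi_j$, evaluated at the $j$th blocks of $x_k$ and
$x_l$. Let $\iota^j_{kl}=0$ if block $j$ uses the same model at times $k$ and $l$, and
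$\iota^j_{kl}=1$ otherwise or if one of the indices is $*$.

\begin{lemma}\label{lem:X}
It holds that
$$
X_{kl}\ge\frac18(x_l-x_k)^TB(x_l-x_k)+\sum_j\tau_j\Big(\frac14D^j_{kl}-C\rho^3\iota^j_{kl}\Big).
$$
In particular, with $\varepsilon=C\rho^3\tau$, we have $X_{kl}\ge-\varepsilon$ and
$\hat f_k=X_{*k}\ge\frac14f(x_k)-\varepsilon$.
\end{lemma}
\begin{proof}
Split $g_l-g_k$ into the contributions of $B$ and of the blocks, and use
$\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$. Since $B^2\preceq B$, the quadratic form contributes at least
$(\frac12-\theta)(x_l-x_k)^TB(x_l-x_k)$. Block $j$ contributes at least
$\tau_j(\widetilde D-\theta\tau_j\|u\|^2)$. Here $u$ is the difference of the two model gradients, and
$\widetilde D$ is $D=D^j_{kl}$ formed with the model values and gradients. For the index $*$ the
exact ones are used.

If the model is the same at both times, then $\tau_j\|u\|^2\le4\widetilde D$ because
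$\tau_jH\preceq2I$, and $\widetilde D\ge D/2$ by (\ref{sc}). Otherwise let $\varrho$ be as in (\ref{sc}),
which gives $\rho^2\varrho\le\rho^3+4\rho D$. By (\ref{err}),
$$
\widetilde D\ge D-C\rho^3-C\rho^2\varrho\ge\tfrac34D-C\rho^3 .
$$
Since $\tau_j\nabla^2\Phi\preceq I$, the difference $u'$ of the exact gradients satisfies
$\tau_j\|u'\|^2\le2D$, and $\sqrt{\tau_j}\,\|\cdot\|\le\|\cdot\|_x^*$. Hence
$\tau_j\|u\|^2\le4D+C\rho^4$. The claim follows in both cases.
\end{proof}

Let $N_j\ge1$ be the number of models built by block $j$, and put
${\cal N}=\sum_j\tau_jN_j\ge\tau$. The next estimate is the core of the method.

\begin{proposition}\label{prop:count}
It holds that $\ \|v_K\|^2+\zeta\sum_{k=1}^K\|v_k\|^2+\rho^3{\cal N}\le C\Delta$.
\end{proposition}
\begin{proof}
Multiplying (\ref{dyn}) by $v_k$ and summing, we get
\begin{equation}\label{en1}
\frac{1-\zeta}2\|v_K\|^2+\zeta\sum_k\|v_k\|^2+\frac\theta2\sum_k(2g_k-\bar g_k)^Tv_k\le0 .
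\end{equation}
By (\ref{X}), $g_k^Tv_k=\hat f_k-\hat f_{k-1}+X_{k,k-1}$. Lemma~\ref{lem:X} then gives
$$
\sum_kg_k^Tv_k\ge\hat f_K-\hat f_0-C\rho^3{\cal N}.
$$
Fix $W\in{\cal W}$ and write $l'=\min\{l+W,K\}$. Exchanging the order of summation, the
contribution of this window to $P\sum_k\bar g_k^Tv_k$ equals
$$
\frac1W\sum_{l=1}^Kg_l^T(z_{l'}-z_l)=\frac1W\sum_{l=1}^K(\hat f_{l'}-\hat f_l-X_{ll'})
=\hat f_K-\frac1W\sum_{l=1}^W\hat f_l-\frac1W\sum_{l=1}^KX_{ll'} .
$$
A change of model separates at most $W$ of the pairs $(l,l')$. Therefore
$$
\sum_k\bar g_k^Tv_k\le\hat f_K-\frac{\cal D}{4P}+C\rho^3{\cal N},\qquad
{\cal D}=\sum_j\tau_j\sum_{W\in{\cal W}}\frac1W\sum_{l=1}^{K-W}D^j_{l,l+W}.
$$
Since $\hat f_K\ge-\varepsilon$ and $\hat f_0\le f(s^0)$, inequality (\ref{en1}) yields
\begin{equation}\label{en2}
\|v_K\|^2+\zeta\sum_k\|v_k\|^2+{\cal D}/P\le C(\Delta+\rho^3{\cal N}).
\end{equation}

We now bound ${\cal N}$ in terms of ${\cal D}$. Choose $i$ uniformly in $\{0,\dots,K-1\}$, and
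call $[l,l+W]$ dyadic if $W\in{\cal W}$ and $l\equiv i\pmod W$. Suppose that block $j$ builds
consecutive models at times $1\le k<k'$. Its displacement between these times exceeds
$\rho/2$ in the local norm at time $k$. Split $[k,k']$ into at most $2P$ dyadic intervals.
On one of them the displacement exceeds $\rho/(8P)$ in the local norm at the left
endpoint. Indeed, otherwise (\ref{sc}) shows by induction that all these local norms agree
with the first one within a factor 2, and the total displacement is at most $\rho/2$.
On that interval $D^j_{l,l+W}\ge\rho^2/(256P^2)$. Different pairs $k,k'$ give different
intervals, and $[l,l+W]$ is dyadic with probability $1/W$. Averaging over $i$ we find
$$
{\cal N}\le2\tau+256P^2\rho^{-2}{\cal D}.
$$
Together with (\ref{en2}) this gives $\rho^3{\cal N}\le2\tau+CP^3\rho\,(\Delta+\rho^3{\cal N})$.
By the choice of $\rho$, the last term can be absorbed on the left. Thus
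$\rho^3{\cal N}\le C\Delta$, and (\ref{en2}) completes the proof.
\end{proof}

\begin{proposition}\label{prop:conv}
It holds that $\ \frac1K\sum_{k=1}^Kf(x_k)\le\frac38\Delta$.
\end{proposition}
\begin{proof}
Let $u_k=z_k-s^*$. From $\hat f_0\ge-\varepsilon$ and (\ref{start}) we get $\|g_0\|^2\le C\Delta$, and hence
$\|u_0\|^2\le C\Delta/\mu$. Moreover,
$$
\sum_kv_k^Tu_k\ge\tfrac12\big(\|u_K\|^2-\|u_0\|^2\big),\qquad
\sum_k(v_k-v_{k-1})^Tu_k=v_K^Tu_K-\sum_kv_{k-1}^Tv_k .
$$
Multiplying (\ref{dyn}) by $u_k$ and using Proposition~\ref{prop:count}, we obtain
$$
\frac\theta2\sum_k(2g_k-\bar g_k)^Tu_k\le\frac\zeta2\|u_0\|^2+\frac{\|v_K\|^2}{2\zeta}
+\sum_k\|v_k\|^2\le\frac{C\Delta}{\sqrt\mu}.
$$
On the other hand, (\ref{X}) gives $g_k^Tu_k=\hat f_k+X_{k*}$ and
$$
g_l^Tu_k=\hat f_k+X_{l*}-X_{lk}\le(\hat f_k+\varepsilon)+(X_{l*}+\varepsilon).
$$
Both brackets are nonnegative. The coefficients of the $g_l$ in the $\bar g_k$ form a
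nonnegative matrix whose row and column sums are at most one. Hence
$\sum_k\bar g_k^Tu_k\le\sum_k(\hat f_k+X_{k*}+2\varepsilon)$, and by Lemma~\ref{lem:X}
$$
\sum_k(2g_k-\bar g_k)^Tu_k\ge\sum_k(\hat f_k+X_{k*}-2\varepsilon)
\ge\sum_k\big(\tfrac14f(x_k)-4\varepsilon\big).
$$
The claim follows from the choice of $K$ and $\rho$.
\end{proof}

{\em Proof of Theorem~\ref{th:lazy}.}
By Proposition~\ref{prop:conv} and convexity, a phase halves the gap. With running sums
for the windows, a step costs one product with $B$ and $O(mr(r+P))$ operations, apart from
the new models. Proposition~\ref{prop:count} gives $\sum_jV_jN_j\le CP^9r\ell\,V$.

It remains to build a model, for which we use two standard facts. Let $g$ be an
$R^{-1}$-strongly convex function on $\RR^r$ with $R$-Lipschitz gradient, whose minimizer has
norm at most $R$. Then $\min g$ can be computed within $\pi$ \cite{GLS}, and the density
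proportional to $e^{-g}$ can be sampled within total variation distance $\pi$ \cite{LV}.
In both cases only values of $g$ are used, and the numbers of operations, of values and of
digits in each value are polynomial in $r$, $\log R$ and $\log(1/\pi)$. The first fact
provides values of $G_j^*$ from values of $G_j$. The second then provides samples from the
density that defines $\Phi_j(\bar x)$. Log-concave densities have exponential tails, so the
empirical mean and covariance of $(r\rho^{-1}\log(1/\pi))^C$ samples give (\ref{model}) with
probability $1-\pi$.

We apply these facts with lengths measured in units of $\sqrt{\tau_j}$. We have
$\|\nabla G_j(0)\|^2\le\|\nabla F(0)\|^2\le4\Delta_0$. As long as all previous models are
correct, the next query point belongs to a run in which all models are correct. Then
Proposition~\ref{prop:conv} gives $\|x_k\|^2\le CK\Delta_0/\mu$. We may therefore take
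$\log R$ and $\log(1/\pi)$ of order $r\ell$, and a union bound concludes the proof.
\endproof

\section{A new multilevel solver for the model problem}\label{sec:ml}
We now prove Proposition~\ref{prop:model}. For $\sigma>1$ the matrix is spectrally equivalent
to $\sigma^2I$, and Lemma~\ref{lem:closure} applies. So let $\sigma\le1$, and write $L$ for
$L+\sigma I$ in this section. Lemma~\ref{lem:L} remains valid, because
$\|(L+\sigma I)v\|\ge\|Lv\|$ by (\ref{energy}). For $t\ge1$ put
$$
A_t=L^TL+t^{-2}I,\qquad\|v\|_t^2=v^TA_tv .
$$
Given $U\subset\Omega_h$, $T\ge1$ and a simple $\psi$ with $\psi(0)=0$, consider the problem
$$
{\cal P}(U,T):\qquad\min_{v\in\RR^U}J(v),\qquad J(v)=\tfrac12\|v\|_T^2+\psi(v).
$$
To {\em halve} it means to find $v$ with $J(v)\le\frac12\min J$. The function
$J(v+\cdot)-J(v)$ has the same form as $J$, with the same number of pieces. Hence $k$ successive
halvings reduce the gap by the factor $2^{-k}$. We shall repeatedly use that
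\begin{equation}\label{dil}
\psi(v/K)\le\psi(v)/K\qquad\mbox{for }K\ge1 .
\end{equation}

\subsection{Cells aligned with the wind}
Let $w=(1+\kappa t)^{1/2}$. We call $t\in[1,n]$ {\em admissible} if
\begin{equation}\label{adm}
\gamma t+\gamma^2t^2/w\le N/\log^2n .
\end{equation}
The left-hand side increases with $t$. For an admissible $t$ and $x\in\ZZ^d$ define
$$
E_x={\rm diag}\big(1+t\,\sa_i(x)\big)+t^2\,\sbb(x)\sbb(x)^T,\qquad|z|_x=\|E_x^{-1/2}z\| .
$$
The unit ball of $|\cdot|_x$ describes how far convection and diffusion, including numerical
diffusion, carry information in time $t$. We have $w^2I\preceq E_x\preceq C(w+\gamma t)^2I$.
If $|x'-x|_x\le C\log n$, then (\ref{lip}) and (\ref{adm}) give
\begin{equation}\label{freeze}
|q(x',e)-q(x,e)|\le\frac{Cw}{t\log n},\qquad\mbox{and hence}\qquad
\tfrac12E_x\preceq E_{x'}\preceq2E_x .
\end{equation}
The norms thus vary slowly, and we use the classical partition of unity for such
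families \cite[Section 1.4]{Hor}.

Scan $\Omega_h$, and select a point $x$ as a center if $|x-x_j|_{x_j}>1$ for all previous
centers $x_j$. Write $|\cdot|_j=|\cdot|_{x_j}$, ${\cal B}_j(R)=\{x\in\RR^d:|x-x_j|_j\le R\}$ and
$V_j=(\det E_{x_j})^{1/2}$. The sets ${\cal B}_j(1)$ cover $\Omega_h$. By (\ref{freeze}) the sets
${\cal B}_j(\frac14)$ are disjoint, so each ${\cal B}_j(7)$ meets a bounded number of the others.
For $R\ge1$ the set ${\cal B}_j(R)$ contains $O(R^dV_j)$ grid points, because $E_{x_j}\succeq I$.
In particular the construction costs $O(\sum_jV_j)$ operations. From
$E_x\succeq w^2I+t^2\sbb\sbb^T$ we also get
\begin{equation}\label{vol}
V_j\ge w^{d-1}\max\{w,\,t\|\sbb(x_j)\|\}\ge ct .
\end{equation}
The last inequality uses $\|\sbb\|\ge c\gamma$ on $\Omega_h$ under (W1), and $\kappa\ge c$ under (W2).

Fix a $C^2$ function $\varphi:[0,\infty)\to[0,1]$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Set
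$$
\chi_j(x)=\frac{\varphi(|x-x_j|_j)}{\sum_k\varphi(|x-x_k|_k)},\qquad
\eta_j(x)=\varphi\big(\tfrac12|x-x_j|_j\big).
$$
The denominator is at least one within distance one of $\Omega_h$. There $\sum_j\chi_j=1$ and
$\eta_j\chi_j=\chi_j$. Both functions vanish outside the {\em cell} ${\cal B}_j(6)$.

\begin{lemma}\label{lem:pu}
For $v\in\RR^{\Omega_h}$, and for $v_j\in\RR^{\Omega_h}$ supported in the $j$th cell,
$$
\sum_j\big(\|\chi_jv\|_t^2+\|\eta_jv\|_t^2\big)\le C\|v\|_t^2,\qquad
\Big\|\sum_jv_j\Big\|_t^2\le C\sum_j\|v_j\|_t^2 .
$$
\end{lemma}
\begin{proof}
The second estimate follows from the bounded overlap of the sets ${\cal B}_j(7)$. Let $\chi$
be $\chi_j$ or $\eta_j$, and let $x\in\Omega_h$. Within distance one of $x$, the first two
derivatives of $\chi$ are bounded with respect to $|\cdot|_x$, by (\ref{freeze}). Since
$|\sbb(x)|_x\le1/t$ and $\sa_i(x)|e_i|_x^2\le1/t$, Taylor's formula gives
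$|{\cal L}\chi(x)|+\Gamma\chi(x)\le C/t$. At the point $x$ we have
$$
L(\chi v)=\chi Lv+v\,{\cal L}\chi-\sum_eq(x,e)\big(\chi(x+e)-\chi(x)\big)\big(v(x+e)-v(x)\big).
$$
Thus $|L(\chi v)|^2\le C(|Lv|^2+t^{-2}v^2+t^{-1}\Gamma v)$, and the left-hand side vanishes outside
${\cal B}_j(7)$. We sum over $x$ and $j$, and use (\ref{energy}).
\end{proof}

The proof of the next lemma is postponed to the appendix.

\begin{lemma}\label{lem:rank}
Let $1\le R\le C\log n$ and $U'\subset\Omega_h\cap{\cal B}_j(R)$. The principal submatrix of $L^TL$
on $U'$ has at most $CR^d$ eigenvalues in $[0,t^{-2}]$.
\end{lemma}

\subsection{The coarse problem}
Let $t$ be admissible, $t\le T\le Cn$ and $U\subset\Omega_h$. We keep only the $m$ cells that meet
$U$, and put $U_j=U\cap{\cal B}_j(6)$ and $V=\sum_jV_j$. The coarse variables are obtained by
smoothing random vectors and cutting them off. This idea comes from adaptive smoothed
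aggregation \cite{Brez} and from randomized local model reduction \cite{BS,HMT}.
Localization through the finite range of additive Schwarz iterations is taken from \cite{KY}.

On $\RR^U$ let $S$ be the sum of the inverses of the principal submatrices of $A_t$ on the
sets $U_j$. Then $v^TS^{-1}v=\min\{\sum_j\|v_j\|_t^2:\sum_jv_j=v,\ v_j\in\RR^{U_j}\}$, and
Lemma~\ref{lem:pu} gives
\begin{equation}\label{as}
c_0\|v\|_t^2\le v^TS^{-1}v\le C\|v\|_t^2
\end{equation}
with constants independent of $U$. Define $M=I-c_0S\,(L^TL)_{UU}$. Let
$p=\lceil C\log n\rceil$ and $r=\min\{\lceil Cp^d\rceil,|U|\}$, with large constants. Draw a
$|U|\times r$ standard Gaussian matrix $\Xi$, and compute $M^p\Xi$ with error at most $n^{-10}$.
Let $Z_j\subset\RR^{U_j}$ be the span of the computed columns multiplied by $\eta_j$.

\begin{proposition}\label{prop:approx}
With probability at least $1-n^{-4}$, for every $v\in\RR^U$ there are $s_j\in Z_j$ such that
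$\sum_j\|\eta_jv-s_j\|_t^2\le Cp\,\|v\|_T^2$.
\end{proposition}
\begin{proof}
The matrix $M$ is self-adjoint for the inner product defined by $S^{-1}$, with spectrum in
$[0,1]$. Since $(1-(1-\vartheta)^p)^2\le p\vartheta$ on $[0,1]$, (\ref{as}) gives
\begin{equation}\label{smooth}
\|v-M^pv\|_t^2\le Cp\,\|Lv\|^2 .
\end{equation}
Fix $j$, let $U'=U\cap{\cal B}_j(6+20p)$, and define $M'$ like $M$ with $U'$ in place of $U$.
Row $x$ of $M$ involves only the cells containing $x$ and the points within two grid steps
of them. For $x\in U'$ these lie within distance 20 of $x$ in the norm $|\cdot|_j$, by
(\ref{freeze}). Hence $M^pv$ and $(M')^p(v|_{U'})$ agree on $U_j$.

By Lemma~\ref{lem:rank}, $\|Lz\|^2\ge\frac12\|z\|_t^2$ on a subspace of $\RR^{U'}$ of codimension at
most $r$. By (\ref{as}) and the minimax principle, all but $r$ eigenvalues of $M'$ are at most
$1-c$. It follows that $Y=\eta_jM^p$ splits as $Y_1+Y_2$, where ${\rm rank}\,Y_1\le r$ and
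$\|Y_2\|\le Ct(1-c)^p\le n^{-10}$.

Choose $O$ with $r$ orthonormal columns such that $Y_1=Y_1OO^T$. Then $O^T\Xi$ is a square
standard Gaussian matrix. With probability at least $1-n^{-5}$ we have $\|\Xi\|\le n$ and
$\|(O^T\Xi)^{-1}\|\le n^6$. The vector $\xi=(O^T\Xi)^{-1}O^Tv$ satisfies $Y_1\Xi\xi=Y_1v$.
Combining the vectors that span $Z_j$ with the coefficients $\xi$, we obtain $s_j\in Z_j$ with
$\|\eta_jM^pv-s_j\|\le n^{-2}\|v\|$. Since $m\le n$ and $T\le Cn$, the claim follows from
(\ref{smooth}) and Lemma~\ref{lem:pu}.
\end{proof}

For $s_j\in Z_j$ and $z_j\in\RR^{U_j}$ we now define
\begin{eqnarray*}
{\cal Q}(s,z)&=&\Big\|\sum_j\chi_js_j\Big\|_T^2+\frac{t^2}{T^2}\sum_j\|s_j\|_t^2
+\sum_j\|z_j-s_j\|_t^2,\\
{\cal J}(s,z)&=&\frac12{\cal Q}(s,z)+\sum_j\psi^j(z_j),\qquad
\psi^j(z_j)=\sum_{x\in U:\,\chi_j(x)>0}\chi_j(x)\,\psi_x(z_j(x)).
\end{eqnarray*}

\begin{proposition}\label{prop:coarse}
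There are constants $C_1,C_2\ge1$ such that

i) $J\big(C_1^{-1}\sum_j\chi_jz_j\big)\le C_1^{-1}{\cal J}(s,z)$ for all $s,z$;

ii) on the event of Proposition~\ref{prop:approx}, $\ \min{\cal J}\le(C_2p)^{-1}\min J$.
\end{proposition}
\begin{proof}
i) Let $v=\sum_j\chi_jz_j$. By convexity, $\psi(v)\le\sum_j\psi^j(z_j)$. Writing
$v=\sum_j\chi_js_j+\sum_j\chi_j(z_j-s_j)$, we get $\|v\|_T^2\le C_1{\cal Q}(s,z)$ from
Lemma~\ref{lem:pu}. Now apply (\ref{dil}).

ii) Let $v$ minimize $J$. Take $z_j=\eta_jv$, and take $s_j$ from
Proposition~\ref{prop:approx}. Then $\sum_j\psi^j(z_j)=\psi(v)$ and
$\sum_j\chi_js_j=v-\sum_j\chi_j(z_j-s_j)$. Since $(t/T)\|v\|_t\le\|v\|_T$, Lemma~\ref{lem:pu} gives
${\cal Q}(s,z)\le C_2p\|v\|_T^2$. Divide $(s,z)$ by $C_2p$ and apply (\ref{dil}).
\end{proof}

\begin{proposition}\label{prop:two}
Suppose that each problem ${\cal P}(U_j,t)$ can be halved in $\Theta V_j$ operations, with
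$\Theta\ge1$. Then ${\cal P}(U,T)$ can be halved in
$$
\big(\Theta V+m\,T/t\big)\log^Cn
$$
operations, with failure probability at most $n^{-3}$.
\end{proposition}
\begin{proof}
The spaces $Z_j$ require $pr$ products with $S$, with relative accuracy $n^{-C}$. Each product
consists of problems ${\cal P}(U_j,t)$ with linear $\psi$. In each $Z_j$ we take a basis that is
orthonormal for $\|\cdot\|_t$. In these coordinates $F(s)=\min_z{\cal J}(s,z)$ has the form
(\ref{F}), with $s^TBs=\|\sum_j\chi_js_j\|_T^2$ and
$$
G_j(s_j)=\frac{t^2}{2T^2}\|s_j\|_t^2+\min_{z\in\RR^{U_j}}
\Big\{\frac12\|z-s_j\|_t^2+\psi^j(z)\Big\}.
$$
By Lemma~\ref{lem:pu}, $B\preceq CI$. The matrix $B$ has $O(m)$ nonzero blocks and is assembled in
$O(r^2V)$ operations. The second term of $G_j$ is a Moreau envelope restricted to a subspace.
Hence $G_j$ is $(t/T)^2$-strongly convex with 2-Lipschitz gradient. After division by a
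constant, Theorem~\ref{th:lazy} applies with $\mu^{-1/2}\le CT/t$.

Let $\Delta=-\min J$. By Proposition~\ref{prop:coarse},
$-C_1\Delta\le\min F\le-\Delta/(C_2p)$, and clearly $F(0)\le0$. To estimate $\Delta$, take $C_0$ with
$A_T\preceq C_0I$, and compute $\Delta'=-\min\{\frac12C_0\|v\|^2+\psi(v)\}$ coordinatewise. By
(\ref{dil}), $\Delta'\le\Delta\le C_0T^2\Delta'$. If $\Delta'=0$ there is nothing to do. Otherwise we
apply Theorem~\ref{th:lazy} with $\Delta_0=C_0C_1T^2\Delta'$ and $\delta=n^{-C}$.

An evaluation of $G_j$ is a problem ${\cal P}(U_j,t)$ with the simple term
$\psi^j(z)-s_j^TA_tz$. By (\ref{dil}), its objective is bounded below by
$$
-\|s_j\|_t^2+\tfrac14\|z\|_t^2+\psi^j(z)\ge-\|s_j\|_t^2+2G_j(0)\ge-\|s_j\|_t^2-2C_1\Delta ,
$$
where we used $G_j(0)\ge\sum_kG_k(0)=F(0)$. So $\log^Cn$ halvings provide the required
accuracy. At the final point $s$ we compute the $z_j$ in the same way, and obtain
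${\cal J}(s,z)\le-\Delta/(2C_2p)$. Proposition~\ref{prop:coarse} then yields $v$ with
$J(v)\le-\Delta/(2C_1C_2p)$. Repeating this step $O(p)$ times halves the problem, and the
bounds of Theorem~\ref{th:lazy} give the stated cost.
\end{proof}

\subsection{The recursion}
{\em Proof of Proposition~\ref{prop:model}.}
Let $t_0=T_0$,
$$
t_1=\frac{\sqrt{T_0}}{\log^3n}\quad\mbox{under (W1)},\qquad
t_1=\frac{\min\{N^{2/3}\gamma^{-1/3},N^{4/5}\}}{\log^3n}\quad\mbox{under (W2)},
$$
and $t_{k+1}=\sqrt{t_k}$ for $k\ge1$. We stop at the first $t_k\le2$, which is reached after
$O(\log\log n)$ levels. Under (W1) we have $\gamma^2t_1^2\le CN/\log^6n$. Under (W2) we have
$\gamma t_1\le N^{2/3}$ and $\gamma^2t_1^2/w\le C\gamma^2t_1^{3/2}\le CN/\log^3n$. In both cases all
$t_k$ with $k\ge1$ are admissible, and the cells have diameter $o(N)$. The disjointness of
the sets ${\cal B}_j(\frac14)$ therefore gives $\sum_jV_j\le Cn$ on every level.

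For $k\ge1$, let $\Theta_k$ be such that ${\cal P}(U,t_k)$ can be halved in $\Theta_kV_j$ operations
whenever $U$ lies in the $j$th cell of level $k$. On the last level $A_{t_k}$ has bounded
condition number, and the proximal gradient method gives $\Theta_k\le C$. On the other levels
we apply Proposition~\ref{prop:two} with $T=t_k$ and $t=t_{k+1}$. Since $E_x$ increases with $t$,
(\ref{freeze}) shows that the cells of level $k+1$ that meet $U$ lie in a fixed dilate of the
parent cell. Hence $V\le CV_j$. By (\ref{vol}), $mT/t=mt\le CV$. Thus
$\Theta_k\le\Theta_{k+1}\log^Cn$, and $\Theta_1\le(\log n)^{C\log\log n}$.

On the top level we take $U=\Omega_h$, $T=T_0$ and $t=t_1$, and we claim that
\begin{equation}\label{top}
m\,T_0/t\le n\log^Cn .
\end{equation}
Under (W1), (\ref{vol}) gives $m\le Cn/t$, and (\ref{top}) follows. Under (W2), (\ref{vol}) gives
$V_j\ge ct^{3/2}$. By (\ref{adm}) we have
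$\gamma t\|\hat\beta(hx)\|\le t\|\sbb(x_j)\|+Cw$ for $x\in{\cal B}_j(\frac14)$, so (\ref{vol}) also
gives $V_j\ge c\gamma t^2\|\hat\beta(hx)\|$ on this set. Consequently,
$$
m\le C\sum_j\int_{{\cal B}_j(1/4)}\frac{dx}{V_j}
\le Cn\min\Big\{\frac1{t^{3/2}},\ \frac1{\gamma t^2}\int\frac1{\|\hat\beta\|}\Big\},
$$
where the last integral is over a neighborhood of $\overline\Omega$. Since
$\max\{t^{5/2},\gamma t^3\}\ge N^2/\log^9n$, we again obtain (\ref{top}).

Hence ${\cal P}(\Omega_h,T_0)$ is halved in $n(\log n)^{C\log\log n}$ operations. Fewer than $n^2$
calls of Proposition~\ref{prop:two} occur, so all of them succeed with probability at least
$\frac12$. We abort an attempt that exceeds the operation count, and we discard a result that
increases $J$. Then $O(\log(n/\delta))$ attempts reduce the gap by the factor $\delta^2n^{-C}$, with
probability at least $1-\delta$.

Finally, let $\psi$ be any simple function and let $v^*$ minimize $\frac12\|v\|_{T_0}^2+\psi(v)$.
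One proximal gradient step from zero gives a feasible point with gap at most $C\|v^*\|^2$.
Starting from this point, the procedure above yields $v^*$ with relative error $\delta$, by
strong convexity. So $A_{T_0}$ is tractable. By Lemma~\ref{lem:L},
$\frac12A_{T_0}\preceq L^TL\preceq A_{T_0}$, and Lemma~\ref{lem:closure} completes the proof.
\endproof

\section{Conclusions}\label{sec:concl}
For divergence-free Lipschitz winds satisfying (W1) or (W2), the upwind discretization
of (\ref{pb}) on a uniform grid can be solved by a randomized algorithm in almost linear
time. The bound is uniform in the four parameters considered in \cite{PST}, subject under
(W2) to the bound on the mesh P\'eclet number. It needs no assumption on the active set
and no starting guess.

Three questions are left open. We do not cover recirculating winds at unbounded mesh
P\'eclet number, nor in two dimensions. Our reduction handles one pair of bounds per
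node, and hence not simultaneous bounds on the state and on the control. Lastly, the
sampling used to build the local models is responsible for large logarithmic factors. A
cheaper substitute would be needed before the method could compete with active-set
preconditioners in practice.

\begin{thebibliography}{99}
\bibitem{AKR} {\sc H. Antil, K. L. A. Kirk, and U. Rakhimov}, {\em A function-space framework for
BDDC preconditioning in control- and state-constrained sparse optimal control},
arXiv:2609.09541, 2026.
\bibitem{BrL} {\sc H. J. Brascamp and E. H. Lieb}, {\em On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an
application to the diffusion equation}, J. Funct. Anal., 22 (1976).
\bibitem{Brez} {\sc M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick, and
J. Ruge}, {\em Adaptive smoothed aggregation ($\alpha$SA)}, SIAM J. Sci. Comput., 25 (2004).
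\bibitem{BE} {\sc S. Bubeck and R. Eldan}, {\em The entropic barrier: a simple and optimal
universal self-concordant barrier}, in Proc. COLT, 2015.
\bibitem{BS} {\sc A. Buhr and K. Smetana}, {\em Randomized local model order reduction},
SIAM J. Sci. Comput., 40 (2018).
\bibitem{CPW} {\sc L. Chen, R. Peng, and D. Wang}, {\em $\ell_2$-norm flow diffusion in
near-linear time}, in Proc. FOCS, 2021.
\bibitem{CKP} {\sc M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and
A. Vladu}, {\em Almost-linear-time algorithms for Markov chains and new spectral primitives for
directed graphs}, in Proc. STOC, 2017.
\bibitem{CLS} {\sc M. B. Cohen, Y. T. Lee, and Z. Song}, {\em Solving linear programs in the
current matrix multiplication time}, in Proc. STOC, 2019.
\bibitem{DJLPY} {\sc S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye}, {\em Decomposable
non-smooth convex optimization with nearly-linear gradient oracle complexity},
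in Proc. NeurIPS, 2022.
\bibitem{DS} {\sc A. Dr\u{a}g\u{a}nescu and J. Saraswat}, {\em Optimal-order preconditioners for
linear systems arising in the semismooth Newton solution of a class of control-constrained
problems}, arXiv:1411.6065, 2014.
\bibitem{GLS} {\sc M. Gr\"otschel, L. Lov\'asz, and A. Schrijver}, {\em Geometric Algorithms and
Combinatorial Optimization}, Springer, 1988.
\bibitem{HMT} {\sc N. Halko, P. G. Martinsson, and J. A. Tropp}, {\em Finding structure with
randomness}, SIAM Rev., 53 (2011).
\bibitem{HS} {\sc R. Herzog and E. Sachs}, {\em Preconditioned conjugate gradient method for
optimal control problems with control and state constraints}, SIAM J. Matrix Anal. Appl.,
31 (2010).
\bibitem{HIK} {\sc M. Hinterm\"uller, K. Ito, and K. Kunisch}, {\em The primal-dual active set
strategy as a semismooth Newton method}, SIAM J. Optim., 13 (2002).
\bibitem{Hor} {\sc L. H\"ormander}, {\em The Analysis of Linear Partial Differential
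Operators I}, Springer, 1983.
\bibitem{KY} {\sc R. Kornhuber and H. Yserentant}, {\em Numerical homogenization of elliptic
multiscale problems by subspace decomposition}, Multiscale Model. Simul., 14 (2016).
\bibitem{Lan} {\sc G. Lan}, {\em Gradient sliding for composite optimization},
Math. Program., 159 (2016).
\bibitem{LRP} {\sc L. Lessard, B. Recht, and A. Packard}, {\em Analysis and design of
optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016).
\bibitem{LV} {\sc L. Lov\'asz and S. Vempala}, {\em Fast algorithms for logconcave functions:
sampling, rounding, integration and optimization}, in Proc. FOCS, 2006.
\bibitem{Nes} {\sc Y. Nesterov}, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{PH} {\sc I. P. A. Papadopoulos and M. Hinterm\"uller}, {\em Mesh-dependent iteration
count growth in primal-dual active set strategies}, arXiv:2607.26622, 2026.
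\bibitem{Park} {\sc J. Park}, {\em Additive Schwarz methods for fourth-order variational
inequalities}, arXiv:2301.07260, 2023.
\bibitem{PW} {\sc J. W. Pearson and A. J. Wathen}, {\em Fast iterative solvers for
convection-diffusion control problems}, Electron. Trans. Numer. Anal., 40 (2013).
\bibitem{PST} {\sc M. Porcelli, V. Simoncini, and M. Tani}, {\em Preconditioning of active-set
Newton methods for PDE-constrained optimal control problems}, SIAM J. Sci. Comput., 37 (2015);
arXiv:1407.1144.
\bibitem{Tai} {\sc X.-C. Tai}, {\em Rate of convergence for some constraint decomposition
methods for nonlinear variational inequalities}, Numer. Math., 93 (2003).
\bibitem{THG} {\sc A. B. Taylor, J. M. Hendrickx, and F. Glineur}, {\em Smooth strongly convex
interpolation and exact worst-case performance of first-order methods},
Math. Program., 161 (2017).
\end{thebibliography}

\section*{Appendix}
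We give the two proofs that were postponed.

\medskip
{\em Proof of Lemma~\ref{lem:L}.}
The row and column sums of $L$ are nonnegative. Summing the identity
$2v\,Lv=L(v^2)+\Gamma v$ over $\Omega_h$ therefore gives (\ref{energy}). The bound on $\|L\|$ is
clear. Since $q\ge\kappa$, the discrete Poincar\'e inequality gives $\|L^{-1}\|\le CN^2/\kappa$.
This settles (W2), and also (W1) when $\gamma\le C/N$.

Assume now (W1) and $\gamma>C/N$, with $C$ large. The function $g(x)=\max\phi-\phi(hx)$ is bounded
and nonnegative. By Taylor's formula, on $\Omega_h$,
$$
L(g|_{\Omega_h})\ge{\cal L}g=h\,\sbb\cdot\nabla\phi+O(h^2)\ge\gamma h/2 .
$$
As $L^{-1}$ has nonnegative entries, its $\infty$-norm is at most $CN/\gamma$. Reversing the wind
gives the same bound for its 1-norm, and hence for its Euclidean norm.
\endproof

\medskip
{\em Proof of Lemma~\ref{lem:rank}.}
Let ${\cal V}\subset\RR^{U'}$ be the span of the eigenvectors in question. Let $\bar L$ be obtained
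from $L$ by replacing every $q(x,e)$ with $q(x_j,e)$. For $v\in{\cal V}$, (\ref{freeze}) and
(\ref{energy}) give
$$
\|(L-\bar L)v\|^2\le C\,\frac{1+\kappa t}{t^2}\sum_{x\in\Omega_h}\sum_e\big(v(x)-v(x+e)\big)^2
\le C\|v\|_t^2 .
$$
Thus $\|\bar Lv\|\le C\|v\|/t$. The matrices $\exp(-s\bar L)$, $s\ge0$, are contractions. For
$s_0=ct$ with $c$ small, the average
$$
{\cal K}=\frac1{s_0}\int_{s_0}^{2s_0}\exp(-s\bar L)\,ds
$$
therefore satisfies $\|{\cal K}v\|\ge\frac12\|v\|$ on ${\cal V}$. The entries of ${\cal K}$ are
nonnegative. They are bounded by those of the corresponding operator on $\ZZ^d$ without
boundary conditions and with $\sigma=0$, which is the convolution with a kernel $k$. Taking the
Frobenius norm of the columns in $U'$, we find
$$
\dim{\cal V}\le4\,|U'|\,\|k\|^2\le CR^dV_j\|k\|^2 .
$$

It remains to show that $\|k\|^2\le C/V_j$. With $\sa_i$ and $\sbb$ evaluated at $x_j$, the symbol of
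the frozen operator is
$$
\omega(\xi)=\sum_i\sa_i(1-\cos\xi_i)-\sqrt{-1}\,\sum_i\sbb_i\sin\xi_i,\qquad\xi\in[-\pi,\pi]^d .
$$
We have ${\rm Re}\,\omega\ge c\sum_i\sa_i\xi_i^2$. Since $|\sbb_i|\le\sa_i$, we also have
$|\sbb\cdot\xi|\le C|\omega|$. Put $w_i^2=1+t\,\sa_i$ and $g_i=t\,\sbb_i/w_i$. Then
$$
|\hat k(\xi)|^2=\Big|e^{-s_0\omega}\,\frac{1-e^{-s_0\omega}}{s_0\omega}\Big|^2
\le\frac{C\exp(-c\sum_iw_i^2\xi_i^2)}{1+t^2(\sbb\cdot\xi)^2}.
$$
By Parseval's identity and the substitution $u_i=w_i\xi_i$,
$$
\|k\|^2\le\frac C{\prod_iw_i}\int_{\RR^d}\frac{e^{-c\|u\|^2}\,du}{1+(g\cdot u)^2}
\le\frac C{(1+\|g\|^2)^{1/2}\prod_iw_i}=\frac C{V_j}.
$$
\endproof

\end{document}
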